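# Optimal Skeletons: Preserving All Cuts Without the Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger showed that sampling the edges of an $n$-vertex graph with minimum cut $c$ at rate $p=\Theta(\log n/(\epsilon^2c))$ keeps every cut within a $(1\pm\epsilon)$ factor of its expected value, with high probability. We show that a subgraph with this guarantee exists already at rate $p=\Theta(1/(\epsilon^2c))$. More generally, the edge weights of any graph with minimum cut $c>0$ can be rounded up or down to integers while changing every cut by a relative amount $O(1/\sqrt c)$. This bound is optimal up to the constant. It also holds for hypergraphs of any fixed rank, with a constant depending on the rank. As a consequence we prove the proportional splitting conjecture of Klein, Olver and Yeoh, with the best possible order of error. Our results concern existence; we give no polynomial time construction.

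## 1 Introduction

**1.1 Skeletons.** This paper asks how sparse an unweighted approximation to the cuts of a graph can be. We treat graphs and hypergraphs together. Throughout, $G=(V,E)$ has $n\ge2$ vertices and *rank* at most $t$: each edge is a set of between $2$ and $t$ vertices, called its *ends*. Parallel edges are allowed, and graphs are the case $t=2$. Unless stated otherwise, hidden constants depend only on $t$.

A *cut* is a nonempty proper subset $S$ of $V$. It *splits* a set that meets both $S$ and its complement, and $\delta(S)$ is the set of edges it splits. For a vector $y$ indexed by edges we write $y(A)=\sum_{e\in A}y_e$, taking missing coordinates to be zero. Given weights $w\ge0$, the *value* of $S$ is $w(\delta(S))$.

A *skeleton* of an unweighted graph is a subgraph containing a $(1\pm\epsilon)p$ fraction of every cut. Karger's sampling theorem [Kar94, Theorem 2.1] gives skeletons with minimum cut $O(\epsilon^{-2}\log n)$, and his approximation algorithms are built on it. Independent sampling needs the logarithm, as a long cycle of parallel bundles shows. Karger asked whether some other construction could achieve a constant minimum cut.

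**1.2 New Results.** We settle the existence part of this question, with the optimal dependence on $\epsilon$.

**THEOREM 1.1.** *For each $t\ge2$ there is a constant $C_t$ with the following property. Let $G$ have rank at most $t$ and real weights $w\ge0$, and let every cut have value at least $c>0$. Let $F\subseteq E$. Then each weight in $F$ can be rounded to its floor or ceiling, without increasing the total weight, so that the new weights $\hat w$ satisfy*
$$|\hat w(\delta(S))-w(\delta(S))|\le \frac{C_t}{\sqrt c}\,w(\delta(S))\qquad\text{for every cut } S.$$

Giving every edge weight $p$ and taking $F=E$ yields the skeleton.

**COROLLARY 1.1.** *Let $G$ be unweighted, with rank at most $t$ and minimum cut $c>0$. If $\epsilon>0$ and $C_t^2/(\epsilon^2c)\le p\le1$, then some $H\subseteq E$ contains between $(1-\epsilon)p|\delta(S)|$ and $(1+\epsilon)p|\delta(S)|$ edges of every $\delta(S)$.*

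The error cannot be reduced, even for graphs.

**THEOREM 1.2.** *Give each edge of the complete graph $K_n$ weight $1/2$, so that $c=(n-1)/2$. Every rounding of these weights to $0$ or $1$ changes some cut by a relative amount $\Omega(1/\sqrt c)$.*

We also remove the logarithm from the nonuniform compression of Benczúr and Karger [BK15], again as an existence statement. The *strength* $\kappa_e$ of an edge is the largest minimum cut of an induced subgraph containing it.

**COROLLARY 1.2.** *Let $G$ be a graph with positive weights and let $0<\epsilon<1$. Put $u_e=\epsilon^2\,2^{\lfloor\log_2\kappa_e\rfloor}/(4C_2^2)$. Each $w_e$ can be rounded up or down to a multiple of $u_e$ so that all cuts are preserved within a factor $1\pm\epsilon$ and only $O(n/\epsilon^2)$ weights remain nonzero.*

**1.3 Related Work.** Batson, Spielman and Srivastava [BSS12] construct sparsifiers with $O(n/\epsilon^2)$ edges, but they must be free to choose the weights. The theorem of Marcus, Spielman and Srivastava [MSS15] gives unweighted skeletons when all edges have small effective resistance, which a large minimum cut does not imply. Kogan and Krauthgamer [KK15] extend cut sampling to hypergraphs, retaining the logarithm.

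The closest work concerns thin trees. Anari and Oveis Gharan [AO15] proved that some spanning tree uses a $\mathrm{poly}(\log\log n)/c$ fraction of every cut. A recent OpenAI manuscript [Ope26] improves this to $O(1/c)$, and a companion gives a polynomial time construction. These results bound the fraction of each cut only from above.

Klein, Olver and Yeoh [KOY26] observe that the methods of [Ope26] split a graph into two subgraphs of connectivity $c/3-o(c)$. They conjecture that, for large $c$, some subgraph contains a $1/2\pm\epsilon$ fraction of every cut (their Conjecture 1.3). They also list as open DeVos's weaker conjecture that the fraction can be kept away from $0$ and $1$. Corollary 1.1 proves both, with $\epsilon=O(1/\sqrt c)$. It also reproves the existence of $O(1/c)$-thin trees: take a spanning tree of a skeleton with $\epsilon=1/2$. We use neither [MSS15] nor [Ope26].

Several of our ingredients have ancestors.

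- The interval game of Section 2 is modeled on Banaszczyk's fiber argument [Ban98]. Its use with convexity and separation was suggested by the proof of the Komlós conjecture by Guo, Fang and Lu [GFL26]. Lemma 2.1 is a continuous form of order shattering [ARS02].
- Cut metrics and ball packings are central in [AO15]. Charging nonflat parts of a curve to its length comes from the analyst's traveling salesman theorem [Jon90, Sch07]. Sums of cluster diameters serve as a potential for light spanners [BLW19].
- Lemma 5.1 uses Beck's pigeonhole method [Bec81], and Section 6.2 uses the bit-by-bit rounding of [LSV86].

## 2 An Interval Game

Our goal is a signing of the edges that nearly cancels on every cut. We would like to handle one weighted average of the cuts at a time, and then average the solutions. An average of signings is not a signing, however. We therefore work with strategies, which can be averaged.

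Fix an order on a set $F$ of edges. When edge $e$ comes up, we name a closed interval in $[-1,1]$, and an opponent picks a value $y_e$ from it. The interval may depend on earlier values, but its length $\ell_e\ge0$ is fixed in advance. A rule for naming the intervals is a *strategy*, and the final vector $y$ is an *outcome*.

Strategies on disjoint sets of edges can be run side by side. Strategies for the same order can also be *mixed* with probabilities $p_\omega$. If they name intervals $I^\omega$, we name $\sum p_\omega I^\omega$. We write the opponent's value as $\sum p_\omega y_e^\omega$ with $y_e^\omega\in I^\omega$, and report $y^\omega_e$ to strategy $\omega$. This averages both lengths and outcomes.

**DEFINITION 2.1.** *A strategy is* wide *if all its lengths are $0.9$. It has* budget *$D$, a function on cuts, if $|y(\delta(S))|\le D(S)$ for every outcome $y$ and cut $S$.*

**DEFINITION 2.2.** *Let $|F|=m$. A compact convex set $K\subseteq[-1,1]^F$ is* large *if, for some $F^\circ\subseteq F$ with $|F^\circ|\ge0.999m$, a uniform point of $[-1,1]^{F^\circ}$, extended by zeros, lies in $K$ with probability at least $e^{-m/10^4}$.*

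**LEMMA 2.1.** *If $K$ is large, then for every order there is a strategy with outcomes in $K$ and $\sum\ell_e\ge0.98m$.*

*Proof.* Name $\{0\}$ outside $F^\circ$, and restrict $K$ to the remaining $m'$ coordinates. Let $v(\cdot)$ denote volume relative to the cube. Let $U$ be uniform on $[0,2]$, let $\tau=0.01$, and put $\phi=\mathbb E e^{-\tau U}\le e^{-\tau+\tau^2/2}$.

Let $K^\ell$ be the set of choices of the first $m'-1$ coordinates whose fiber in $K$ contains an interval of length $\ell$. This set is compact and convex, and $\mathbb E\,v(K^U)=v(K)$. So some $\ell$ has $v(K^\ell)\ge v(K)e^{-\tau\ell}/\phi$. A strategy with outcomes in $K^\ell$ extends to one with outcomes in $K$ and last length $\ell$.

Repeating down to dimension zero gives a strategy with $1\ge v(K)e^{-\tau\sum\ell_e}\phi^{-m'}$. Hence $\sum\ell_e\ge0.995m'-0.01m\ge0.98m$. ∎

We next pass from long intervals on average to long intervals everywhere. A *cost* is a nonnegative function on bounded sets of vectors that is monotone under inclusion, positively homogeneous, and subadditive under Minkowski sums. The cost of a strategy is that of its set of outcomes.

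**LEMMA 2.2.** *Fix $m_0$ and $\gamma>0$. Suppose that the segment $[-1,1]$ in any one coordinate costs at most $A$, and that every subset of $F$ with $m\ge m_0$ edges has a large set of cost at most $Am^\gamma$. Then in every order $F$ has a wide strategy of cost $O(A|F|^\gamma)$. The constant depends only on $m_0$ and $\gamma$.*

*Proof.* We may assume $m_0\ge100$. Take any $\nu\in\mathbb R_{\ge0}^F$ and list the edges by decreasing $\nu_e$; this does not affect the order of play. Divide the list into consecutive groups $F_0,F_1,\dots$ of sizes $m_0,m_1,\dots$, where $m_{j+1}=\lceil1.01m_j\rceil\le1.02m_j$. The last group may be incomplete.

Name $[-1,1]$ on $F_0$, use Lemma 2.1 on each later complete group, and name $\{0\}$ on the rest. The sizes grow geometrically, so the cost is $O(A|F|^\gamma)$, uniformly in $\nu$.

A complete group $F_j$ with $j\ge1$ contributes at least $0.98m_j\min_{F_j}\nu\ge0.96\,\nu(F_{j+1})$ to $\sum\nu_e\ell_e$. The group $F_0$ contributes $2\nu(F_0)\ge\nu(F_0)+0.96\,\nu(F_1)$. Thus $\sum\nu_e\ell_e\ge0.96\,\nu(F)$.

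By mixing, the length vectors attainable within this cost bound form a convex set. If it missed the open orthant $\{\ell:\ell_e>0.9\text{ for all }e\}$, separation would give a nonzero $\nu\ge0$ with $\sum\nu_e\ell_e\le0.9\,\nu(F)$ throughout the set, a contradiction. Take a strategy with lengths in the orthant and shorten its intervals. ∎

## 3 Cuts as a Metric

Give each cut $S$ a weight $\lambda_S>0$, and write $\|D\|=\sum_S\lambda_SD(S)$ for a function $D\ge0$ on cuts. Identify a vertex $v$ with the point $(1[v\in S])_S$ of the unit cube indexed by cuts, under the metric
$$d(p,q)=\sum_S\lambda_S|p_S-q_S|.$$
Let $d(e)$ be the diameter of $e$, and $d(F)=\sum_{e\in F}d(e)$. The cuts splitting $e$ have total weight between $d(e)$ and $(t-1)d(e)$. Let $\Gamma$ be a closed polygonal curve of length $\Lambda$ in the cube, passing through all the vertices.

Sections 3 to 5 prove the following statement, in which $c\ge2$ is an arbitrary parameter.

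**THEOREM 3.1.** *Any $F\subseteq E$ can be partitioned into* heavy *and* light *edges, with functions $D',D''\ge0$, so that:*

1. *In an order specified beforehand, the heavy edges have a wide strategy with budget $D'$.*
2. *Every subset of the light edges has a wide strategy with budget $D''$, in every order that puts $e$ before $e'$ whenever $d(e)>4d(e')$.*
3. $\|D'\|+\|D''\|=O(\sqrt c\,\Lambda+d(F)/\sqrt c)$.

**3.1 A Packing Lemma.** There may be arbitrarily many distance scales, so we cannot afford to spend $\Lambda$ at each one. The following lemma lets us sum over scales.

**LEMMA 3.1.** *Fix $0<\rho\le R$. A* group of scale $i$ *is a finite collection of connected subsets of $\Gamma$, called pieces, whose union has diameter at most $R2^i$. Its* gain *is the sum of the diameters of its pieces minus $(R+2\rho)2^i$. Take finitely many groups such that any two pieces of the same scale $i$, in the same group or not, are at distance at least $\rho2^i$. Then the total gain is at most $\Lambda\lceil\log_2(3R/\rho)\rceil$.*

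*Proof.* We bound by $\Lambda$ the gain from one residue class of scales modulo $\lceil\log_2(3R/\rho)\rceil$. Cover $\Gamma$ by finitely many very short arcs of total diameter at most $\Lambda$. Process the scales in increasing order, maintaining that before scale $i$ every set in the cover has diameter less than $\rho2^i$.

Each set then meets at most one piece of scale $i$. The sets meeting a piece have total diameter at least that of the piece, because the distance from a fixed point maps a connected set onto an interval.

For each group, replace all sets meeting its pieces by their union. The union has diameter less than $(R+2\rho)2^i\le3R2^i$, so the invariant holds at the next scale. The total diameter falls by at least the gain, and it never becomes negative. ∎

Our pieces will usually be *$u$-arcs*. The $u$-arc at a vertex $v$ follows $\Gamma$ from $v$ until it first reaches distance $u$ from $v$. It has diameter at least $u$ and lies in the closed ball $B(v,u)$.

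**3.2 Batches.** For each integer $i$, let $N_i$ be a maximal set of vertices at pairwise distance at least $2^i$. For sufficiently negative $i$ we have $N_i=V$, and we let $\pi_i$ be the identity. Define $\pi_{i+1}(v)$ to be the point of $N_{i+1}$ nearest to $\pi_i(v)$, with a fixed rule for ties. Then $d(\pi_iv,\pi_{i+1}v)\le2^{i+1}$ and $d(v,\pi_iv)\le2^{i+1}$.

An edge $e\in F$ has *scale* $i$ if $2^{i-1}<d(e)\le2^i$. Pick one of its ends $v$, and call $\pi_i(v)$ its *center*. Edges with the same scale $i$ and center $o$ form a *batch* $\beta$, of *radius* $r=r_\beta=2^i$. All their ends lie in $B(o,3r)$. Note that $\sum_\beta r_\beta\le2d(F)$. If scale $i$ contains an edge, then $u$-arcs exist at every vertex for $u\le2^i/4$.

A batch and its edges are *heavy* if at least one of the following holds, and *light* otherwise:

- (a) the batch has more than $c$ edges;
- (b) $B(o,10r)$ contains at least $400$ points of $N_i$;
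- (c) $\Gamma\subseteq B(o,4r)$.

For $a\ge0$, let $P_{i,a}$ be the image under $\pi_{i-a}$ of all ends of heavy edges of scale $i$. Put
$$A_i=\sum_{a\ge0}(a+1)2^{-a/2}\,2^{i-a}|P_{i,a}|.$$

**LEMMA 3.2.** $\sum_iA_i=O(\Lambda+d(F)/c)$.

*Proof.* We first show that the total radius $W$ of the heavy batches is $O(\Lambda+d(F)/c)$. Type (a) contributes at most $2d(F)/c$.

Type (c) requires $\mathrm{diam}(\Gamma)/8\le r<2\,\mathrm{diam}(\Gamma)$, which allows $O(1)$ scales. At each of them the $r/4$-arcs at the points of $N_i$ are disjoint, so $r|N_i|\le4\Lambda$.

For type (b), choose at each scale a maximal set of such centers at pairwise distance more than $20r$. Assign every point of $N_i$ within $20r$ of a chosen center to the nearest one. Every center of type (b) is assigned, and each chosen center receives some number $m\ge400$ of points. Their $r/4$-arcs form a group with $R=41$, $\rho=1/2$, and gain at least $(m/4-42)r\ge mr/8$. By Lemma 3.1, type (b) contributes $O(\Lambda)$.

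Now fix $a$. Assign each point of $P_{i,a}$ to a heavy center of scale $i$ within distance $5r$. Group the $2^{i-a}/4$-arcs at these points by center. Lemma 3.1, with $R=11$ and $\rho=2^{-a-1}$, gives
$$\tfrac14\sum_i2^{i-a}|P_{i,a}|\le12W+O((a+1)\Lambda).$$
Multiply by $(a+1)2^{-a/2}$ and sum over $a$. ∎

## 4 Heavy Edges

To find a large set, we choose a random vector and repeatedly delete the edges of a cut that exceeds its budget. We must show that few edges are deleted. A union bound over cuts would bring back the logarithm, so we analyze the entire sequence of deletions as one object.

**4.1 Counting Deletion Sequences.** A *list* is a finite sequence $(S_1,\sigma_1),(S_2,\sigma_2),\dots$ of sets with signs $\sigma_j=\pm1$. For a set $U$, let $f(U)=\sigma_j$ if $S_j$ is the first set in the list that splits $U$. Let $f(U)=0$ if none does.

We use two standard results. By [Hau95], a family of subsets of an $m$-set with VC dimension $h\ge1$ can be covered by $(2/\tau)^{O(h)}$ Hamming balls of radius $\tau m$, for $0<\tau\le1$. Next, let $g$ be uniform in $[-1,1]^m$, and let $\mathcal G\ni0$ be a set of vectors with Euclidean covering numbers $\mathcal N(\rho)$. Dudley's inequality [Ver18, Theorem 8.1.6] says that, with probability at least $1-2e^{-u^2}$,
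$$\sup_{z\in\mathcal G}\langle g,z\rangle=O\Big(\int_0^\infty\sqrt{\log\mathcal N(\rho)}\,d\rho+u\,\mathrm{diam}\,\mathcal G\Big).$$

**LEMMA 4.1.** *Let $T$ be a forest, and let each of $U_1,\dots,U_m$ be a set of at most $t$ nodes from a single tree. Consider all lists of node sets that split at most $h\ge1$ edges of $T$ in total, counted with multiplicity. For $0<\tau\le1$, their vectors $(f(U_1),\dots,f(U_m))$ can be covered by $(2/\tau)^{O(h)}$ Euclidean balls of radius $\tau\sqrt m$.*

*Proof.* Root the trees and order the nodes by depth-first search. Complementing $S_j$ within one tree changes neither the vector nor the split edges, so assume no $S_j$ contains a root. Then $S_j$ is the symmetric difference of the subtrees below the edges it splits. Hence the order can be divided into at most $2h+1$ intervals so that every $S_j$ is a union of them.

The functions $\varphi=\sum_j3^{-j}1_{S_j}$ and $\psi=\sum_j\sigma_j3^{-j}1_{S_j}$ are constant on these intervals, so we view them as points of $\mathbb R^{2h+1}$. Let $u$ maximize and $v$ minimize $\varphi$ on $U$. The first set splitting $U$, if there is one, contains $u$ and not $v$. Therefore $f(U)=\mathrm{sign}(\psi(u)-\psi(v))$.

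Take any $m'\ge2h+1$ of the sets $U$. Their nodes can be divided into intervals in at most $(etm'/2h)^{2h}$ ways. Given the division, their values are determined by the signs of at most $t^2m'$ linear forms at $\varphi$ and at $\psi$. Any $M\ge k$ linear forms on $\mathbb R^k$ have at most $(2eM/k)^k$ sign patterns. So there are $(O(m'/h))^{O(h)}$ possible value vectors.

It follows that the families $\{l:f(U_l)=1\}$ and $\{l:f(U_l)=-1\}$ have VC dimension $O(h)$. Apply Haussler's bound to both. ∎

**4.2 One Scale.** Fix a scale $i$ containing heavy edges, and let $r=2^i$.

**LEMMA 4.2.** *There is a constant $m_0$ such that, for any $m\ge m_0$ heavy edges of scale $i$, some $D$ with $\|D\|=O(\sqrt{A_irm})$ makes the following set large:*
$$K=\{y\in[-1,1]^m:\ |y(\delta(S))|\le D(S)\text{ for all }S\}.$$

*Proof.* Write $p_a=\pi_{i-a}$, and choose $L\ge0$ so that $p_L$ is the identity. Sums over $a$ run from $0$ to $L$.

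*The budget.* Join two points of $P_{i,0}$ if both lie in $p_0(e)$ for some heavy edge $e$ of scale $i$. Let $T_0$ be a spanning forest of this graph; its edges have length at most $5r$. Obtain $T_a$ from $T_{a-1}$ by adding a fresh copy of $P_{i,a}$ and attaching each new node $p_a(v)$ to $p_{a-1}(v)$.

Let $q_a(S)$ count the edges of $T_a$ split by $S$. Among our $m$ edges, let $n_0(S)$ count those for which $S$ splits $p_0(e)$. For $a\ge1$, let $n_a(S)$ count those with an end $v$ such that $S$ separates $p_a(v)$ from $p_{a-1}(v)$. Then $S$ splits at most $\sum_an_a(S)$ of our edges, and
$$\|n_a\|=O(2^{-a}rm),\qquad\|q_a\|\le5\sum_{a'\le a}2^{i-a'}|P_{i,a'}|.$$

Set $\theta=\sqrt{A_i/(rm)}$ and $\theta_a=2^{a/2}\theta$. For a constant $C$ chosen below, define
$$D=2C\sum_a\Big(\theta_an_a+\frac{(a+1)q_a}{\theta_a}\Big).$$
Then $\|D\|=O(\theta rm+A_i/\theta)=O(\sqrt{A_irm})$.

*A likely event.* Given a list of cuts, define vectors $f_a$ on our edges by $f_a(e)=f(p_a(e))$, and let $f_{-1}=0$. Put $h_a=\sum_jq_a(S_j)$ and $X_a=\sum_jn_a(S_j)$. The vector $f_a-f_{a-1}$ has at most $X_a$ nonzero entries, and it vanishes if $h_a=0$.

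Fix $a$ and integers $h\ge1$, $b\ge0$. Consider the vectors $f_a-f_{a-1}$ that have at most $2^{-b}m$ nonzero entries and come from lists with $h_a\le h$. Their norms are at most $2\sqrt{2^{-b}m}$. Applying Lemma 4.1 to both terms bounds their covering number at radius $\tau\sqrt m$ by $(2/\tau)^{O(h)}$.

Use Dudley's inequality with $u^2=10(h+a+b)$, and sum the failure probabilities over all $a,h,b$. With probability at least $1/2$, a uniform $g\in[-1,1]^m$ satisfies
$$\langle g,f_a-f_{a-1}\rangle\le O\Big(\sqrt{h\,2^{-b}m\,(a+b+1)}\Big)\tag{1}$$
for all these vectors simultaneously. Fix such a $g$.

Choose constants $0<\eta\le1/2000$ and $m_0$ so that, for $m\ge m_0$, an $m$-set has at most $\frac12e^{m/10^4}$ subsets of size at most $2\eta m$. For a given list, apply (1) with $h=h_a$ and the largest $b$ such that $2^{-b}m\ge\min(m,X_a+\eta4^{-a}m)$. This $b$ is at most $2a+\log_2(1/\eta)$. So for a suitable constant $C$,
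$$\langle g,f_a-f_{a-1}\rangle\le C\sqrt{(a+1)h_a(X_a+\eta4^{-a}m)}\le C\Big(\theta_a(X_a+\eta4^{-a}m)+\frac{(a+1)h_a}{\theta_a}\Big).$$
Summing over $a$, every list satisfies
$$\langle g,f_L\rangle\le\tfrac12\sum_jD(S_j)+2C\theta\eta m.\tag{2}$$

*Deleting edges.* Suppose the sum of $g$ over the surviving edges of some $\delta(S)$ exceeds $D(S)$ in absolute value. Append $S$ and the sign of that sum to the list, delete those edges, and repeat. Every step deletes an edge, so the process stops.

For the resulting list, $\langle g,f_L\rangle\ge\sum_jD(S_j)$. By (2), $\sum_jD(S_j)\le4C\theta\eta m$. But $\sum_jD(S_j)\ge2C\theta\sum_aX_a$, so at most $\sum_aX_a\le2\eta m$ edges were deleted.

Thus, with probability at least $1/2$, zeroing at most $2\eta m$ coordinates puts $g$ in $K$. By the choice of $\eta$, one fixed set of coordinates works with probability at least $e^{-m/10^4}$. Hence $K$ is large. ∎

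Apply Lemma 2.2 with $\gamma=1/2$ and the cost $K\mapsto\sum_S\lambda_S\sup_{y\in K}|y(\delta(S))|$. A single coordinate costs $O(r)$, which is $O(\sqrt{A_ir})$ because $A_i\ge r$. If scale $i$ has $m_i$ heavy edges, we obtain a wide strategy for them of cost
$$O\big(\sqrt{A_i2^im_i}\big)=O\big(\sqrt c\,A_i+2^im_i/\sqrt c\big).$$
Run these strategies side by side. By Lemma 3.2, this proves the assertions of Theorem 3.1 about $D'$.

## 5 Light Edges

A nearly straight stretch of $\Gamma$ can carry light batches at arbitrarily many scales. Their errors must not add up, so each batch will push against the error left by larger ones. We also save a power of $c$ within each batch, which pays for several factors of $\log c$ lost elsewhere.

**5.1 Edges Along a Line.** Consider a sequence of positions, and a set of edges each owning between $2$ and $t$ positions, with no position shared. A *step* is a pair of consecutive positions. An edge *covers* the steps between its first and last positions. For a $0/1$ labeling $s$ of the positions, let $q(s)$ be the number of steps where the label changes. Let $\delta(s)$ be the set of edges receiving both labels. Put $\gamma=\frac12-\frac1{6t}$.

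**LEMMA 5.1.** *In any order, $m$ such edges have a wide strategy whose outcomes satisfy $|y(\delta(s))|\le O(m^\gamma)\,q(s)$ for all $s$.*

*Proof.* Use Lemma 2.2, taking the cost of $K$ to be the supremum of $|y(\delta(s))|/q(s)$ over $y\in K$ and nonconstant $s$. One coordinate costs at most $1$. It remains to find a large set of cost $O(m^\gamma)$ for any $m$ edges, when $m$ is sufficiently large. We may discard the positions these edges do not own, since this cannot increase $q$.

Divide the positions into at most $b=\lceil m^{1/(2t+1)}\rceil$ consecutive blocks of size $O(m/b)$. The *type* of an edge is the set of blocks it meets, so there are at most $b^t$ types. Given $s$, let $s'$ give each block the label of its first position. Then $\delta(s')$ is a union of types, and it differs from $\delta(s)$ in $O(q(s)m/b)$ edges.

At most $2(tm)^q$ labelings have $q$ changes. By Hoeffding's inequality and a union bound, at least half of the cube satisfies
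$$|y(\delta(s))-y(\delta(s'))|\le O\big(\sqrt{(m/b)\log m}\big)\,q(s)\quad\text{for all }s.\tag{3}$$
The sum of $y$ over each type lies in one of $2m$ unit intervals. So there is a compact convex set $Q$, of relative volume at least $\frac12(2m)^{-b^t}=e^{-o(m)}$, on which (3) holds and every type sum varies by at most $1$.

By the Brunn–Minkowski inequality, $K=(Q-Q)/2$ has at least the volume of $Q$, and so is large. Its points satisfy (3), and their type sums are at most $1/2$ in absolute value. Its cost is therefore
$$O\big(b^t+\sqrt{(m/b)\log m}\big)=O\big(m^{t/(2t+1)}\sqrt{\log m}\big)=O(m^\gamma).\qquad∎$$

Let $Y_j$ be the sum of $y$ over the edges covering step $j$. We can control the sign of every $Y_j$ at once.

**LEMMA 5.2.** *There is $M=O(c^\gamma)$ with the following property. For any set of at most $c$ edges on a line, any order, and any $\sigma=\pm1$, some wide strategy ensures that*
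$$|y(\delta(s))|\le Mq(s)\ \text{ for all }s,\qquad-M\le\sigma Y_j\le0\ \text{ for all }j.$$

*Proof.* Choose a positive integer $N=O(c^\gamma)$ so that Lemma 5.1 gives the bound $Nq(s)$ for every set of at most $c$ edges.

Repeat the following $10N$ times: among the remaining edges, set aside a minimal subfamily covering the same steps as they do. A minimal family of intervals covers no step more than twice. So the reserved edges cover each step at most $20N$ times. They cover it at least $10N$ times if an unreserved edge covers it.

Name the interval $-\sigma[0.1,1]$ for each reserved edge, and use Lemma 5.1 on the others. A labeling with a single change shows that the unreserved edges contribute at most $N$ to $\sigma Y_j$. Wherever they contribute at all, the reserved edges contribute at most $-N$. Thus $\sigma Y_j\le0$.

Every edge of $\delta(s)$ covers a change of $s$, so $\delta(s)$ has at most $20Nq(s)$ reserved edges. Take $M=21N$. ∎

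**5.2 Attaching Batches to the Curve.** Since (b) fails for light batches, we can color those of each scale with $400$ colors so that centers of equal color are more than $10r$ apart. Sort the light batches into $O(\log c)$ *classes*, by color and by scale modulo $\lceil3\log_2c\rceil$. We treat each class separately, and now fix one.

Regard $\Gamma$ as a map from a circle. Arcs and marks below lie on this circle, and distances refer to their images. For a batch $\beta$, start at a visit of $\Gamma$ to the center $o$. Extend in both directions until first reaching distance $4r$ from $o$. This gives a proper arc $J_\beta$, since (c) fails. Arcs of the same scale are disjoint.

Attach the ends of the batch's edges to $J_\beta$ one at a time. Always take the end farthest from the union of $J_\beta$ and the ends already attached, and join it by a segment to a nearest point of that union. This builds a forest with edge lengths $3r\ge u_1\ge u_2\ge\cdots$.

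The *marks* of $\beta$ are the two endpoints of $J_\beta$, the chosen visit to $o$, and the points where the forest is attached to $J_\beta$. There are $O(c)$ marks.

Call $\beta$ *spoiled* if $J_\beta$ contains a mark of a batch of larger scale in the class. A mark spoils at most one batch per smaller scale, and distinct radii differ by a factor of at least $c^3$. So the edges of spoiled batches have total diameter
$$\sum_\beta O(c)\cdot c\cdot r_\beta/c^3=O(d(F)/c).$$
We name arbitrary intervals of length $0.9$ for these edges. Their budget is the number of them in $\delta(S)$, which has norm $O(d(F)/c)$. From now on we consider only unspoiled batches.

For an arc or segment $I$ with endpoints $p,q$, let $z_I(S)=|p_S-q_S|$. Open the circle at the starting point of an arc $J_\beta$ of largest scale. This gives a single arc, with $z=0$. Go through the batches by decreasing scale, subdividing at their marks.

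When we reach $\beta$, the arc $J_\beta$ lies in one current arc $I$, because $\beta$ is unspoiled. Define
$$\Delta_\beta=\sum_{I'\text{ a new part of }I}z_{I'}-z_I\ \ge0,\qquad\Phi_\beta=\sum_{I'\text{ a forest edge of }\beta}z_{I'}.$$
The first of these telescopes: $\sum_\beta\Delta_\beta$ is the sum of $z_I$ over the final arcs. In particular, $\sum_\beta\|\Delta_\beta\|\le\Lambda$. The triangle inequality also gives
$$\sum_{\text{new parts }I'\subseteq J_\beta}z_{I'}-z_{J_\beta}\le\Delta_\beta.\tag{4}$$

**LEMMA 5.3.** $\sum_\beta\|\Phi_\beta\|=O\big((\Lambda+d(F)/c)\log^2c\big)$.

*Proof.* For each batch choose $j$ maximizing $ju_j$. Then $\|\Phi_\beta\|=\sum_lu_l=O(ju_j\log c)$. If $u_j<r/c^2$, then $ju_j\le tr/c$, and these terms sum to $O(d(F)/c)$.

Otherwise, note that the first $j$ ends are at distance at least $u_j$ from each other and from $J_\beta$. Form a group from $J_\beta$ and the $u_j/3$-arcs at these ends. It lies in $B(o,4r)$, and such balls of the same scale are at least $2r$ apart. So Lemma 3.1 applies with $R=8$ and $\rho=1/(3c^2)$.

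The polygon through the marks passes through $o$, so its length is at least $8r$. By (4), $J_\beta$ has diameter at least $8r-\|\Delta_\beta\|$. The gain of the group is thus at least $ju_j/3-\|\Delta_\beta\|-r/c^2$. Summing gives $\sum_\beta ju_j=O(\Lambda\log c+d(F)/c)$. ∎

**5.3 Tracking the Error.** We now combine the batches of the class.

**LEMMA 5.4.** *Every subset of the unspoiled edges of the class has a wide strategy with budget $M\sum_\beta(5\Delta_\beta+8\Phi_\beta)$, in every order allowed by Theorem 3.1(2).*

*Proof.* For each batch, walk through its marks in order along $J_\beta$. At each mark, make a depth-first tour of the trees attached there. Repeat points as needed to give every end of every edge its own position. This places the batch on a line. Write $z_j$ for the function $z$ of step $j$. By (4),
$$\sum_jz_j-z_{J_\beta}\le\Delta_\beta+2\Phi_\beta.\tag{5}$$

As the subdivision proceeds, we keep a coefficient $a_I\in[-M,M]$ on each current arc, starting from $0$. Suppose $J_\beta\subseteq I$. Play Lemma 5.2 on those edges of $\beta$ that lie in the given subset, with $\sigma$ the sign of $a_I$ (either sign if $a_I=0$). Call the outcome $y_\beta$. A new part inside $J_\beta$ corresponds to a step $j$, and receives coefficient $a_I+Y_j$. The other parts keep $a_I$. All coefficients stay in $[-M,M]$.

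The coefficient needed for $\beta$ depends only on batches of larger scale. Their edges have more than four times the diameter of any edge of $\beta$, and so have already been played. Hence this is a legal strategy.

Fix a cut $S$. We claim that
$$\Big|y_\beta(\delta(S))-\sum_jY_jz_j(S)\Big|\le3M\big(\Delta_\beta(S)+2\Phi_\beta(S)\big).\tag{6}$$
Choose $\theta$ uniformly in $(0,1)$, and label each point $p$ of the walk by $1[p_S>\theta]$. On vertices this labeling agrees with $S$. Let $q$ be its number of changes.

If $q\le1$, then $y_\beta(\delta(S))$ equals the sum of $Y_j$ over the changes. If $q\ge2$, the two differ by at most $2Mq$. In both cases the difference is at most $3M(q-(q\bmod2))$. Step $j$ is a change with probability $z_j(S)$, and $q$ is odd with probability $z_{J_\beta}(S)$. Taking expectations and using (5) proves (6).

Now let $\Psi=\sum_Ia_Iz_I$, summed over the current arcs. Batch $\beta$ changes $\Psi$ by $a_I\Delta_\beta$ plus the sum of $Y_jz_j$ over the steps from one mark to the next. The other steps contribute at most $2M\Phi_\beta$ in absolute value to $\sum_jY_jz_j$. By (6), the change in $\Psi(S)$ differs from $y_\beta(\delta(S))$ by at most $4M\Delta_\beta(S)+8M\Phi_\beta(S)$.

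Initially $\Psi=0$, and finally $|\Psi|\le M\sum_\beta\Delta_\beta$. Summing over the batches proves the lemma. ∎

Let $D''$ be the sum of these budgets over all classes, together with those for the spoiled edges. It depends on neither the subset nor the order. By Lemma 5.3,
$$\|D''\|=O\big(c^\gamma\log^3c\,(\Lambda+d(F)/c)\big)=O\big(\sqrt c\,\Lambda+d(F)/\sqrt c\big),$$
since $\gamma<1/2$. This completes the proof of Theorem 3.1.

## 6 From Strategies to Skeletons

**6.1 Balancing All Cuts.** Theorem 3.1 controls one weighted average of the cuts. Ordinary duality does not finish the proof, because the order of the light edges depends on the weights. We use a fixed point instead, so that only strategies from nearby metrics are mixed.

**THEOREM 6.1.** *Let $G$ have rank at most $t$ and weights $w\ge0$, with all cuts of value at least $c\ge2$. Let every edge of $F\subseteq E$ have weight at least $1$. Then some $x\in\{-1,1\}^F$ satisfies $|x(\delta(S))|=O(w(\delta(S))/\sqrt c)$ for all cuts $S$.*

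*Proof.* Fix a reference order on $F$. Let $Z$ be the number of cuts, and let $\mathcal P$ be the set of probability vectors $\mu$ on cuts with all entries at least $1/(3Z)$. For $\mu\in\mathcal P$ put $\lambda_S=\mu_S/w(\delta(S))$. In the resulting metric $\sum_ew_ed(e)\le1$, so $d(F)\le1$.

Replace each edge by a star on its ends, giving each star edge the weight of the original. The resulting graph has minimum cut at least $c$ and total weighted length at most $t-1$. By the tree packing theorem [NW61, Tut61], the weights of a graph with minimum cut at least $c$, multiplied by $2/c$, dominate a convex combination of spanning trees. So some spanning tree has length at most $2(t-1)/c$. Walking around it gives a curve $\Gamma$ with $\Lambda=O(1/c)$.

Apply Theorem 3.1, using the reference order for the heavy edges. We obtain $D_\mu=D'+D''$ with
$$\sum_S\mu_S\frac{D_\mu(S)}{w(\delta(S))}\le\tau,$$
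where $\tau=O(1/\sqrt c)$ is positive and independent of $\mu$.

Cover $\mathcal P$ by finitely many open sets of the form $\{\mu:\omega/2<\mu<2\omega\}$, with $\omega\in\mathcal P$. Let $p_\omega(\mu)$ be a continuous partition of unity subordinate to this cover, and set
$$u_S(\mu)=\sum_\omega p_\omega(\mu)\frac{D_\omega(S)}{w(\delta(S))}.$$
Then $\sum_S\mu_Su_S(\mu)\le2\tau$. Therefore
$$\mu_S\longmapsto\frac{\tau/Z+\mu_Su_S(\mu)}{\tau+\sum_{S'}\mu_{S'}u_{S'}(\mu)}$$
maps $\mathcal P$ continuously into itself, and by Brouwer's theorem it has a fixed point $\mu$. There each $u_S(\mu)$ is at most the denominator. Writing $p_\omega=p_\omega(\mu)$, we get
$$\sum_\omega p_\omega D_\omega(S)\le3\tau\,w(\delta(S))\quad\text{for all }S.\tag{7}$$

If $p_\omega>0$, the metrics of $\omega$ and $\mu$ agree within a factor of two. So the order of decreasing diameter under $\mu$ is allowed by Theorem 3.1(2) for every such $\omega$.

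Let $F_1$ consist of the edges that are heavy with probability at least $1/2$ under $p$, and let $F_2=F\setminus F_1$. We now take the opponent's role, as in Figure 1. Each strategy names $\{0\}$ outside its own edges.

> 1. Run the mixture of the heavy strategies in the reference order. Choose $y_e=\pm0.2$ on $F_1$, and $|y_e|\le0.1$ on $F_2$.
> 2. Run the mixture of the strategies for the light edges in $F_2$, by decreasing diameter under $\mu$. Choose $y'_e$ so that $y_e+y'_e=\pm0.2$.
> 3. Output $x=5(y+y')$.
>
> Figure 1: Extracting a Signing

These choices are possible. An interval of length $0.9$ in $[-1,1]$ meets $[-0.1,0.1]$, as does $\{0\}$. Hence every mixed interval meets $[-0.1,0.1]$. The mixed intervals have length at least $0.45$ on $F_1$ in Step 1, and on $F_2$ in Step 2. Even after a shift by at most $0.1$, such an interval meets $[-0.2,0.2]$ and is too long to fit inside it. It therefore contains $0.2$ or $-0.2$.

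By (7), $|x(\delta(S))|\le15\tau\,w(\delta(S))$. ∎

**6.2 Rounding.** The remaining upper bounds follow by repeated signing.

*Proof of Theorem 1.1.* If $c$ is below a constant threshold, round all weights in $F$ down. The relative error is at most $1$, which suffices for large $C_t$. So assume $c$ is large.

First round the weights in $F$ up to multiples of $2^{-L}$. Take $L$ so large that each cut changes by a relative amount at most $1/\sqrt c$, and the total weight of $F$ stays below $\lfloor w(F)\rfloor+1$.

For $j=L,\dots,1$, consider the edges of $F$ whose current weights are odd multiples of $2^{-j}$. Apply Theorem 6.1 to them, with all current weights scaled by $2^j$. Negate the signing $x$ if necessary so that $\sum x_e\le0$, and add $2^{-j}x$ to the weights. The weights in $F$ become multiples of $2^{1-j}$, and none moves past an integer.

While the minimum cut is at least $c/2$, round $j$ changes each cut by a factor $1\pm O(2^{-j/2}/\sqrt c)$. All partial products of these factors are $1\pm O(1/\sqrt c)$. So by induction the minimum cut stays at least $c/2$, and the error bound follows. The final weight of $F$ is an integer below $\lfloor w(F)\rfloor+1$, and hence at most $w(F)$. ∎

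*Proof of Corollary 1.2.* Say that $e$ has level $\lfloor\log_2\kappa_e\rfloor$. Let $G_j$ consist of the edges of level at least $j$, with weights $w_e/u_e$.

Consider a cut of a component of $G_j$, and let $\kappa$ be the largest strength of an edge in it. The cut splits an induced subgraph of $G$ with minimum cut $\kappa$, all of whose edges have strength at least $\kappa$. So it contains original weight at least $\kappa$ on edges of strength exactly $\kappa$. Its value in $G_j$ is therefore at least $4C_2^2/\epsilon^2$.

Apply Theorem 1.1 to the level $j$ edges in each component, and scale back by their common unit $u_e$. The resulting change in a cut $S$ is at most
$$\frac\epsilon2\sum_{e\in\delta(S),\ \mathrm{level}(e)\ge j}2^{\,j-\mathrm{level}(e)}w_e.$$
Summing over $j$ gives at most $\epsilon\,w(\delta(S))$. At most $\sum_ew_e/u_e$ weights are nonzero. This is $O(n/\epsilon^2)$, because $\sum_ew_e/\kappa_e\le n-1$ [BK15]. ∎

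**6.3 Optimality.** The lower bound is the classical imbalance argument for complete graphs [ES72].

*Proof of Theorem 1.2.* Let $x=\hat w-w\in\{\pm1/2\}^E$, and write $x(S,T)$ for its sum over the edges between disjoint sets $S$ and $T$. Divide the vertices into nearly equal halves $A$ and $B$.

For a uniformly random $S\subseteq A$, each $v\in B$ has $\mathbb E|x(S,\{v\})|=\Omega(\sqrt n)$. Fix $S$ for which these absolute values sum to $\Omega(n^{3/2})$. Keeping the vertices of the dominant sign gives $T\subseteq B$ with $|x(S,T)|=\Omega(n^{3/2})$. Since
$$2x(S,T)=x(\delta(S))+x(\delta(T))-x(\delta(S\cup T)),$$
some cut changes by $\Omega(n^{3/2})$. Every cut has value $O(n^2)$. ∎

## 7 Conclusion

The logarithm in the skeleton theorem is the price of independent sampling. With a suitable choice of edges, minimum cut $O(1/\epsilon^2)$ is enough in every graph and every hypergraph of fixed rank, and this order is best possible.

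Our proof uses a fixed point over exponentially many cuts, and does not give a polynomial time algorithm. Finding these skeletons efficiently is the part of Karger's question that we leave open. We have also not tried to optimize the dependence of $C_t$ on the rank.

## References

[AO15] N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. *FOCS*, 2015.

[ARS02] R. Anstee, L. Rónyai and A. Sali. Shattering news. *Graphs and Combinatorics*, 2002.

[Ban98] W. Banaszczyk. Balancing vectors and Gaussian measures of n-dimensional convex bodies. *Random Structures & Algorithms*, 1998.

[Bec81] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1981.

[BK15] A. Benczúr and D. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM J. Computing*, 2015.

[BLW19] G. Borradaile, H. Le and C. Wulff-Nilsen. Greedy spanners are optimal in doubling metrics. *SODA*, 2019.

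[BSS12] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Computing*, 2012.

[ES72] P. Erdős and J. Spencer. Imbalances in k-colorations. *Networks*, 1972.

[GFL26] S. Guo, E. X. Fang and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combinatorial Theory A*, 1995.

[Jon90] P. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 1990.

[Kar94] D. Karger. Using randomized sparsification to approximate minimum cuts. *SODA*, 1994.

[KK15] D. Kogan and R. Krauthgamer. Sketching cuts in graphs and hypergraphs. *ITCS*, 2015.

[KOY26] N. Klein, N. Olver and Z. S. Yeoh. Removing spanning trees better than Nash-Williams. arXiv:2612.02321, 2026.

[LSV86] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combinatorics*, 1986.

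[MSS15] A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 2015.

[NW61] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Society*, 1961.

[Ope26] OpenAI. The strong thin tree conjecture; and A polynomial-time construction of strong thin trees. Preprints, github.com/openai/math, September 2026.

[Sch07] R. Schul. Subsets of rectifiable curves in Hilbert space: the analyst's TSP. *J. d'Analyse Mathématique*, 2007.

[Tut61] W. T. Tutte. On the problem of decomposing a graph into n connected factors. *J. London Math. Society*, 1961.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
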